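# SHEARS: The Evaluation Complexity of Minimal Intervention for Sup-Norm Smooth Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Anyone tuning a system with a trusted default wants to know how few parameters must change, and which ones. Existing sparsity guarantees for default-aware Bayesian optimization assume that the model already separates relevant from irrelevant parameters, and they do not give minimum cardinality. We determine the cost of both questions for noisy objectives on $[0,1]^d$ in the unit Hölder ball of order $r$ for the sup norm. We assume no kernel, concavity, additivity or low effective dimension.

For $r>1$, the best value attainable with $k$ changes can be estimated to additive accuracy $\eta$ with $\exp(O(k\eta^{-1/(r-1)}))$ evaluations, **independently of $d$**. Finding a configuration that attains it to this accuracy takes $O(k^2\eta^{-2}\log d)$ further evaluations, an amount that even linear objectives require when $d$ is large. For $r\le1$, both tasks take $(d/(k\eta))^{\Theta(k)}$ evaluations. For every $r>0$, all $k\le d$ and all small $\eta$, our upper and lower bounds agree up to $r$-dependent constants in the exponent and in the additive term. We also show that, for fixed $m$, a policy that only evaluates configurations with at most $m$ changes pays a power of $d/m$.

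## 1 Introduction

Black-box optimization is often applied to a system that already works. Every departure from its default configuration has to be reviewed and maintained, so a good recommendation changes few parameters.

Daulton et al. (2026) formalize this as a *minimal-intervention* problem: reach a target performance with the fewest changes. Their policy, BONSAI, resets coordinates of a Bayesian optimization (BO) candidate to the default while limiting the loss in acquisition value. They evaluate it through the *sparsity–performance frontier*, the best value found for each number of changes. Their support guarantees need infinite lengthscales on the irrelevant coordinates, or an additive acquisition function with separated gaps. As they note, these guarantees do not establish minimum cardinality.

This leaves a basic question open: *can a minimal intervention be found efficiently when nothing is known about which parameters matter, and all of them may?* There are $\binom dk$ sets of $k$ parameters, and a set may help only when its members move together and the others stay put. Exhaustive search looks unavoidable.

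We show that a cost of $d^{\Theta(k)}$ is indeed unavoidable for Lipschitz objectives, but that any higher order of sup-norm smoothness removes it. The reason is that a smooth function is almost unaffected, on average, by a certain random perturbation that moves a constant fraction of all parameters across their whole range. One evaluation therefore tests a constant fraction of all $k$-parameter interventions at once. Our algorithm SHEARS (Sparse interventions by Hashing, Estimation And Random Staircases) is built on this fact.

**Contributions.** The following statements concern the unit Hölder ball of order $r$ for the sup norm.

1. For $r>1$, we estimate the first $k$ points of the frontier with a number of evaluations that does not depend on $d$.
2. For $r>1$, we find a near-optimal $k$-change configuration at an additional cost of $O(k^2\eta^{-2}\log d)$. Given a target value, we reach it up to $O(\eta)$ with no more changes than are needed to reach it exactly.
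3. We prove matching lower bounds for every $r>0$ and $k\le d$. They locate the threshold at $r=1$ and show that the exponent $k\eta^{-1/(r-1)}$ has the optimal order in high dimension.
4. We show that sparse *recommendations* are cheap only if dense *experiments* are allowed. We also obtain polynomial dependence on $1/\eta$ for uniformly analytic objectives and fixed $k$.

## 2 Background

**Noisy evaluations.** An algorithm chooses points $x_t\in[0,1]^d$, adaptively and possibly at random. It observes $Y_t=f(x_t)+\nu_t$, where the $\nu_t$ are independent standard normal variables.

**Smoothness in the sup norm.** For a $j$-linear form $T$, let $\|T\|=\sup\{|T[h_1,\dots,h_j]|:\|h_i\|_\infty\le1\}$. Given $r>0$, put $n=\lceil r\rceil-1$. The class $\mathcal F_r^d$ consists of the functions $f\in C^n([0,1]^d)$ such that, for all $x,x'$,

$$
\|D^jf(x)\|\le1\quad(0\le j\le n),\qquad \|D^nf(x)-D^nf(x')\|\le\|x-x'\|_\infty^{\,r-n}.
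$$

For example, $r=2$ implies that moving every parameter by at most $\delta$ changes $f$ linearly up to an error of $\delta^2$.

Up to a factor independent of $d$, the class $\mathcal F_2^d$ contains the unit ball of every Matérn-5/2 reproducing kernel Hilbert space (RKHS) whose lengthscales satisfy $\sum_j\ell_j^{-2}=O(1)$. It is much larger than the union of these balls. In particular, it contains functions in which all but $O(\log d)$ coordinates each have a constant-size effect somewhere (Appendix A.7).

**Notation and tools.** Constants $c,C>0$ depend only on $r$ unless stated otherwise. We write $\odot$ and $\vee$ for coordinatewise product and maximum. Besides standard concentration bounds, we use two classical inequalities.

- *Markov's polynomial inequality.* If a polynomial $P$ has degree at most $j$, then $\max_{[0,1]}|P'|\le2j^2\max_{[0,1]}|P|$.
- *Fano's inequality.* If a hypothesis is uniform among $N$, and all pairwise KL divergences are at most $\kappa$, then it is identified with probability at most $(\kappa+\log2)/\log N$.

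## 3 Related Work

**Sparse and default-aware BO.** Liu et al. (2023) trade the objective against an $\ell_0$ penalty. Daulton et al. (2026) bound the regret caused by pruning and pose the problem studied here. Neither work bounds the number of evaluations needed for a minimum-cardinality solution.

**Logarithmic dependence on dimension.** Such bounds are known when $f$ depends on few coordinates (DeVore et al., 2011; Chen et al., 2012; Tyagi and Gärtner, 2013). Tying coordinates together is standard in that literature and in BO (Nayebi et al., 2019). Wang et al. (2018) obtain logarithmic dependence for minimizing convex functions with sparse gradients and with $\ell_1$ bounds on the gradient and Hessian. On a box, those $\ell_1$ bounds alone give our smoothness condition with $r=2$, up to normalization. For the $k$-change problem, we need neither convexity nor sparse gradients.

**Counterfactuals and juntas.** The closest complexity result we know is that of Blanc et al. (2022). They find a nearest counterfactual of a *monotone* Boolean-valued model with $S^{O(k)}\log d$ queries, where $S$ is its sensitivity, and prove a lower bound of $S^{\Omega(k)}+\Omega(\log d)$. Our objectives are noisy and nonmonotone, and both of our bounds are additive.

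Estimating an optimum without naming its coordinates is an idea from junta testing (Fischer et al., 2004; De et al., 2019). Those results concern average error under a product measure, as do the junta theorems of Friedgut (1998) and Austin (2016). Average error does not control values near a default.

**Smooth functions on $c_0$.** Wells (1969) proved that a nonzero function on $c_0$ with uniformly continuous derivative has unbounded support. His proof takes $N$ steps of size $1/N$ in $2^N$ coordinates. Hájek (1998) developed this into compactness theorems for derivatives, and Bentkus (1990) studied how derivatives of bump functions on $\ell_\infty^d$ grow with $\log d$. Our staircase is a randomized, higher-order descendant of Wells's argument. Unlike his construction, it does not depend on the function, so it can serve as an experimental design.

## 4 Problem Setting

Fix a default $z\in[0,1]^d$. The frontier of $f$ is

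$$
F_l=\max\{f(x):\|x-z\|_0\le l\},\qquad l=0,\dots,d.
$$

We consider two tasks. In each, the algorithm must succeed with probability at least $2/3$ for every $f\in\mathcal F_r^d$.

- **Estimating the frontier.** Return estimates of $F_0,\dots,F_k$, all within $\eta$. The smallest sufficient evaluation budget is $N_{\rm val}$.
- **Finding an intervention.** Return $\hat x$ with $\|\hat x-z\|_0\le k$ and $f(\hat x)\ge F_k-\eta$. The smallest sufficient budget is $N_{\rm find}$.

For a target $\tau\le F_d$, the minimal intervention has size $k^\star(\tau)=\min\{l:F_l\ge\tau\}$. The terminal problem of Daulton et al. is the case $\tau=F_d-\epsilon_{\rm rel}(F_d-F_0)$.

**Reduction to the zero default.** An affine map from one unit cube into another has a linear part of $\ell_\infty$ operator norm at most one. Composition with such a map therefore preserves $\mathcal F_r$. We use this repeatedly.

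In particular, the map $(u,v)\mapsto z+(1-z)\odot u-z\odot v$ sends the $l$-sparse points of $[0,1]^{2d}$ onto the configurations with at most $l$ changes. For upper bounds we may thus double $d$ and take $z=0$. We write $P_Jx$ for $x$ with its coordinates outside $J$ reset to zero.

## 5 Methodology

Throughout this section, $r>1$ and $z=0$.

### 5.1 Random Staircases

For $\varepsilon\in(0,1/2]$, put

$$
M=\lceil(6/\varepsilon)^{1/(r-1)}\rceil,\qquad \pi_i=\frac{\varepsilon}{32n^2}(24n^2)^{1-i},\qquad q=\pi_M .
$$

An *$\varepsilon$-staircase* is a vector $W\in\{0,1/M,\dots,1\}^d$ with independent coordinates and $\Pr(W_j\ge i/M)=\pi_i$ for $1\le i\le M$. Each coordinate equals one with probability $q\ge\exp(-C\varepsilon^{-1/(r-1)})$.

Let $Q=\lceil1/\varepsilon\rceil$ and $V=\{1/Q,2/Q,\dots,1\}$. The *staircase estimator* evaluates $f$ at independent copies of $U\odot W$, where $U$ is uniform on $V^d$ and independent of $W$. For a sparse $x$ with nonzero entries in $V$, it averages the observations in which

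$$
U_j=x_j\ \text{ and }\ W_j=1\qquad\text{for all }j\in\operatorname{supp}x. \tag{1}
$$

For other $x$, it first rounds the nonzero entries up to $V$.

### 5.2 Hashing and Frontier Estimation

Put $\varepsilon_0=10^{-5}\eta/k$. Let $L$ be the constant of Theorem 6.3 for sparsity $2k$ and accuracy $\varepsilon_0$, and let $B=\lceil100(L+k^2)^2\rceil$.

SHEARS draws a uniformly random map $h:[d]\to[B]$ and moves all parameters in a bucket together. This defines

$$
f_h(u)=f(u\circ h),\qquad (u\circ h)_j=u_{h(j)}.
$$

It uses the staircase estimator to learn $f_h$ within $\eta/4$ on all $k$-sparse $u\in[0,1]^B$. Its estimate of $F_l$ is the largest estimated value among $l$-sparse vectors. Let $\hat u$ be a maximizer for $l=k$, and let $S=\operatorname{supp}\hat u$.

### 5.3 Sequential Identification

It remains to replace each useful bucket by a single parameter. For every $A\subseteq S$, SHEARS computes an estimate $\hat g(A)\in[-1,1]$ of $f_h(P_A\hat u)$ within $\varepsilon_0$, by repeated evaluation. It maintains a set $R$ of resolved buckets, initially empty. While $\hat g(R)<\hat g(S)-\eta/4$, it performs the following round.

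1. **Select.** Let $A_t$ contain each bucket of $S\setminus R$ independently with probability $t$. Put
$$
\hat\Delta_b(t)=\mathbb E\big[\hat g(R\cup A_t\cup\{b\})-\hat g(R\cup(A_t\setminus\{b\}))\big].
$$
Choose $t\in(0,1)$ and $m\ge1$ buckets of $S\setminus R$, each satisfying
$$
\hat\Delta_b(t)\ge\lambda:=\frac{\eta}{8\pi\sigma\sqrt{mk}},\qquad \sigma=\sqrt{t(1-t)}. \tag{2}
$$

2. **Test.** Let $N_0=\lceil C\lambda^{-2}\log(2d)\rceil$, and run $\lceil N_0/\sigma^2\rceil$ independent tests. In each test, draw a uniform $\chi:[d]\to\{0,1\}$ and independent Bernoulli($t$) bits $a(b,0),a(b,1)$ for $b\in S\setminus R$. Set $a=1$ on all other buckets. Evaluate the point $x_j=\hat u_{h(j)}\,a(h(j),\chi(j))$.

3. **Decode.** A test is *informative* for $b$ if $a(b,0)\ne a(b,1)$. For each selected $b$, let $\hat\jmath_b\in h^{-1}(b)$ maximize the average of $(2a(b,\chi(j))-1)Y$ over the first $N_0$ informative tests. Add $b$ to $R$.

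The output has value $\hat u_b$ at coordinate $\hat\jmath_b$ for each $b\in R$, and is zero elsewhere. If a step lacks the observations or candidates it needs, the algorithm stops and returns the default.

## 6 Theoretical Analysis

All proofs are in Appendix A. Define

$$
\beta=\begin{cases}\eta^{-1/(r-1)},&r>1,\\ \infty,&r\le1,\end{cases}
\qquad
\Lambda=\log\frac1\eta+\min\Big\{\log\frac dk,\ \beta\Big\}.
$$

### 6.1 Preliminaries

In high dimension a staircase almost always has sup norm one, so continuity alone says nothing about its effect. Higher smoothness controls it.

**Lemma 6.1 (Staircases have small effect).** *Let $r>1$ and $M\ge1$. Suppose $W\in\{0,1/M,\dots,1\}^d$ has i.i.d. coordinates whose tails $\pi_i=\Pr(W_j\ge i/M)>0$ satisfy $\pi_{i+1}\le\pi_i/(12n^2)$ for $1\le i<M$. Then every $g\in\mathcal F_r^d$ satisfies*

$$
|\mathbb Eg(W)-g(0)|\le8n^2\pi_1+3M^{1-r}.
$$

**Proposition 6.2 (One batch predicts every sparse intervention).** *Let $r>1$, $f\in\mathcal F_r^d$ and $\eta,\delta\in(0,1/2]$. With at most $e^{Ck\beta}\log(2d/\delta)$ nonadaptive evaluations, the staircase estimator is within $\eta$ of $f$ at all configurations with at most $k$ changes, with probability at least $1-\delta$.*

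To remove $d$, we must rule out that a few buckets, each holding many parameters, perform better than any few individual parameters can.

**Theorem 6.3 (Hashing preserves sparse interventions).** *Let $r>1$, $K\ge1$ and $\varepsilon\in(0,1/2]$. There is a number*

$$
L=L(r,K,\varepsilon)\le\exp\big(CK(\varepsilon^{-1/(r-1)}+\log K)\big)
$$

*with the following property. For every $d$, every $f\in\mathcal F_r^d$ and every integer $B\ge L$, there is a set $J_0\subseteq[d]$ of size at most $L$. For each fixed $J\supseteq J_0$, with probability at least $1-\varepsilon$ over a uniform $h:[d]\to[B]$,*

$$
|f(u\circ h)-f(P_J(u\circ h))|\le7\varepsilon\qquad\text{for all $K$-sparse }u\in[0,1]^B. \tag{3}
$$

For very large $B$, some injective $h$ satisfies (3). Hence every $K$-sparse point can be pruned to one fixed set of at most $L$ coordinates with loss at most $7\varepsilon$. This is a support guarantee that needs no irrelevant coordinates.

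### 6.2 Complexity Bounds for Minimal Intervention

**Theorem 6.4 (Evaluation complexity).** *For every $r>0$ there are $c,C,\eta_0>0$ such that, for all $1\le k\le d$, all defaults and all $0<\eta\le\eta_0$,*

$$
e^{ck\Lambda}\ \le\ N_{\rm val}\ \le\ e^{Ck\Lambda},
$$

$$
e^{ck\Lambda}+c\,\frac{k^2}{\eta^2}\log\frac{cd}k\ \le\ N_{\rm find}\ \le\ e^{Ck\Lambda}+C\,\frac{k^2}{\eta^2}\log\frac dk .
$$

*The lower bound $e^{ck\Lambda}$ holds even without noise. The second term in the lower bound on $N_{\rm find}$ holds even for affine objectives.*

For $d$ sufficiently large in terms of $k$, $\eta$ and $r$, the theorem reads as follows.

| Smoothness | Estimating the frontier | Finding an intervention |
|---|---|---|
| $r\le1$ | $(d/(k\eta))^{\Theta(k)}$ | $(d/(k\eta))^{\Theta(k)}$ |
| $r>1$ | $\exp\Theta(k\eta^{-1/(r-1)})$ | $\Theta(k^2\eta^{-2}\log d)$ |

In this limit, finding the best $k$ changes for an arbitrary objective with $r>1$ costs only a constant factor more than for a linear one.

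**Minimum-cardinality guarantees.** The number of changes need not be known in advance.

**Corollary 6.5 (Minimal intervention).** *Let $r>1$, $f\in\mathcal F_r^d$, $\eta\le\eta_0$ and $\delta\le1/2$. There is an algorithm that is given a target $\tau\le F_d$ but not $k^\star=k^\star(\tau)$. With probability at least $1-\delta$, it returns $\hat x$ with*

$$
\|\hat x-z\|_0\le k^\star,\qquad f(\hat x)\ge\tau-4\eta,
$$

*after at most $\big(e^{C(k^\star+1)\beta}+C(k^\star)^2\eta^{-2}\log(2d)\big)\log(2/\delta)$ evaluations.*

The target could be a product requirement, or the measured value of a dense recommendation. A target defined through the global optimum $F_d$ has to be supplied, because Theorem 6.4 with $k=d$ (whose lower bound concerns $F_k$ alone) shows that estimating $F_d$ takes exponentially many evaluations in $d$. Without knowing $F_d$, a run with budget $k$ is still feasible up to $\eta$ for every relative tolerance whose minimal intervention has size at most $k$.

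### 6.3 Extensions

**Sparse experiments.** BONSAI prunes the points it evaluates. A hard limit on the number of changes per experiment has a polynomial price.

**Proposition 6.6.** *Let $r>1$, $\eta\le\eta_0$ and $k\le m\le d$. If every evaluated point must have at most $m$ changes, then*

$$
\tfrac23\big(d/(22m)\big)^{k/4}-1\ \le\ N_{\rm find}\ \le\ (d/m)^ke^{Ck\beta}\log(2d).
$$

**Analytic objectives.** The exponential dependence on $1/\eta$ comes from finite smoothness.

**Proposition 6.7.** *Let $\rho\ge1$ and $\eta\le1/2$. For the class of functions with $|f|\le1$ and $\|D^jf\|\le j!\,\rho^{j-1}$ for all $j\ge1$,*

$$
N_{\rm val}\le\eta^{-Ck},\qquad N_{\rm find}\le\eta^{-Ck}+Ck^2\eta^{-2}\log(2d),
$$

*where $C$ depends only on $\rho$.*

## 7 Discussion

A preference for few changes is usually treated as an extra demand on the optimizer. For sup-norm smooth objectives, it removes the curse of dimensionality. Global optimization is exponential in $d$, finding the best $k$ changes is logarithmic in $d$, and learning what they are worth is independent of $d$.

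The results have several limitations. Sup-norm smoothness with bounded constants is stronger than Euclidean smoothness with bounded constants. Exponents are determined only up to constant factors. The guarantees concern the final recommendation at additive accuracy, and not cumulative regret. The constants in SHEARS are large, and we report no experiments.

For practice, the analysis suggests pruning recommendations while keeping some experiments dense. Whether an acquisition-based policy can attain these rates remains open.

## A Proofs and Additional Theoretical Results

### A.1 Staircases

**Proof of Lemma 6.1.** Put $\delta=1/M$, $p_1=\pi_1$ and $p_i=\pi_i/\pi_{i-1}$ for $i\ge2$. Let $\xi^1,\dots,\xi^M$ be independent vectors, where $\xi^i$ has i.i.d. Bernoulli($p_i$) entries. Define

$$
a_0=\mathbf1,\qquad a_i=a_{i-1}\odot\xi^i,\qquad x_0=0,\qquad x_i=x_{i-1}+\delta a_i .
$$

Then $x_M$ has the law of $W$.

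A *mask of order $j$* is a random $j\times d$ zero-one matrix with i.i.d. columns, independent of the $\xi^i$. Denote its rows by $m^1,\dots,m^j$. For $0\le i<M$ and $1\le j\le n$, take suprema over masks to define

$$
s_{i,j}=\sup\big|\mathbb E\,D^jg(x_i)[a_{i+1}\odot m^1,\dots,a_{i+1}\odot m^j]\big|,
$$

$$
s'_{i,j}=\sup\big|\mathbb E\,D^jg(x_i)[a_i\odot m^1,\dots,a_i\odot m^j]\big|.
$$

*Thinning.* Fix a mask, and multiply each column by an independent Bernoulli($\theta$) variable. The result is again a mask. Let $P(\theta)$ be the corresponding expectation in the definition of $s'_{i,j}$, so that $|P|\le s'_{i,j}$ on $[0,1]$.

Expand the multilinear form in coordinates. Each term is multiplied by $\theta$ raised to its number of distinct indices. Hence $P$ is a polynomial of degree at most $j$ with $P(0)=0$. Since $\xi^{i+1}$ is independent of $(x_i,a_i)$ and of the mask, $P(p_{i+1})$ is the expectation in the definition of $s_{i,j}$. Markov's polynomial inequality gives

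$$
s_{i,j}\le2j^2p_{i+1}\,s'_{i,j}. \tag{4}
$$

*Taylor expansion.* For $i\ge1$, expand $D^jg(x_{i-1}+\delta a_i)$ around $x_{i-1}$. Appending all-one rows to a mask gives a mask, so

$$
s'_{i,j}\le\sum_{l=0}^{n-j}\frac{\delta^l}{l!}\,s_{i-1,j+l}+\delta^{r-j}. \tag{5}
$$

*Recursion.* Put $t_i=\max_j\delta^js_{i,j}$. Since $s'_{0,j}\le1$, (4) gives $t_0\le2n^2\pi_1$. For $i\ge1$ we have $2n^2p_{i+1}\le1/6$, so (4) and (5) give

$$
t_i\le\tfrac16(e\,t_{i-1}+\delta^r)\le\tfrac12(t_{i-1}+\delta^r).
$$

Thus $t_i\le2^{-i}t_0+\delta^r$. Expanding $g$ itself around $x_i$ yields

$$
|\mathbb Eg(x_{i+1})-\mathbb Eg(x_i)|\le\sum_{j=1}^n\frac{\delta^js_{i,j}}{j!}+\delta^r\le2t_i+\delta^r.
$$

The sum over $0\le i<M$ is at most $4t_0+3M\delta^r$. ∎

**Lemma A.1.** *Let $r>1$, let $W$ be an $\varepsilon$-staircase, and let $\xi$ be an independent vector of i.i.d. Bernoulli($\gamma$) entries, where $0\le\gamma\le q$. For all $g\in\mathcal F_r^d$ and $x,x'\in[0,1]^d$,*

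$$
|\mathbb Eg(W\vee\xi)-g(0)|\le\varepsilon, \tag{6}
$$

$$
|\mathbb Eg(x+\xi\odot(x'-x))-g(x)|\le2\varepsilon. \tag{7}
$$

**Proof.** The tails of $W\vee\xi$ are $\gamma+(1-\gamma)\pi_i\in[\pi_i,2\pi_i]$. Their successive ratios are at most $1/(12n^2)$. Lemma 6.1 bounds the left side of (6) by $16n^2\pi_1+3M^{1-r}\le\varepsilon$.

For (7), an affine substitution reduces to $x=0$ and $x'=\mathbf1$. Condition on $\xi$, and apply (6) with $\gamma=0$ to $w\mapsto g(\xi+(1-\xi)\odot w)$. This gives $|\mathbb E[g(W\vee\xi)\mid\xi]-g(\xi)|\le\varepsilon$. Average over $\xi$ and use (6) again. ∎

### A.2 Proof of Proposition 6.2

Take $\varepsilon=\eta/3$. There are at most $G=(dQ+1)^k$ grid points that are $k$-sparse. For each such $x$, the event (1) has probability at least $(q/Q)^k$.

Condition on this event and on $U$. The evaluated point agrees with $x$ on its support, and the other coordinates of $W$ still form a staircase. By (6), the conditional mean of the observation is within $\varepsilon$ of $f(x)$.

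Use $C(Q/q)^k\varepsilon^{-2}\log(2G/\delta)$ evaluations. By Chernoff's bound, with probability at least $1-\delta/2$, each event (1) occurs at least $(C/2)\varepsilon^{-2}\log(2G/\delta)$ times. Each observation is a variable in $[-1,1]$ plus Gaussian noise. So, except with a further probability $\delta/2$, every average is within $\varepsilon$ of its mean. Rounding costs another $\varepsilon$, because $f$ is 1-Lipschitz. Finally, $\log(Q/q)\le C\beta$. ∎

### A.3 Proof of Theorem 6.3

Let $q,Q,V$ correspond to $\varepsilon$. Set

$$
A=\frac{2K^2}q,\qquad t=\frac{\varepsilon}{2^{K+1}},\qquad \Gamma=\frac{2(2Q+2)^K(4K)^{4K}A^{2K}}{t^4},
$$

$$
\theta^2=\frac{\varepsilon}{2\Gamma},\qquad L=\frac{2\Gamma^2}\varepsilon,\qquad\gamma=\frac1B .
$$

Then $L$ has the stated size. Also $\gamma\le\varepsilon/(2\Gamma)$, $\gamma A\le1$ and $K\gamma\le q/2$.

By the Lipschitz bound, it suffices to prove (3) with $5\varepsilon$ for grid vectors $u$. Such a vector is described by distinct buckets $b_1,\dots,b_K$ and values $v\in(V\cup\{0\})^K$. Put $y_j=i$ if $h(j)=b_i$, and $y_j=0$ otherwise. Then $u\circ h=x(y)$, where $x(y)_j=v_{y_j}$ and $v_0=0$. For fixed buckets the $y_j$ are i.i.d., with $\Pr(y_j=i)=\gamma$ for $i\in[K]$.

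**Step 1: smoothing.** Fix $v$. Let $\omega_j=(W_j,I_j)$, where $W$ is an $\varepsilon$-staircase and the $I_j$ are independent and uniform on $[K]$. Let $\mu$ be the law of $\omega_j$. The atom $o_i=(1,i)$ has mass $q/K$. Put $\Phi(\omega)=f((W_jv_{I_j})_j)$.

Obtain $\omega'$ by replacing $\omega_j$ with $o_{y_j}$ whenever $y_j\ne0$. Define $H(y)=\mathbb E[\Phi(\omega')\mid y]$. Conditioning on the $I_j$ and using (6) gives

$$
|H(y)-f(x(y))|\le\varepsilon\qquad\text{for every }y. \tag{8}
$$

**Step 2: expansion.** The unconditional law of $\omega'_j$ is

$$
\mu'=(1-K\gamma)\mu+\gamma\sum_i\delta_{o_i}\ \ge\ \mu/2.
$$

Put $\phi_i=(\delta_{o_i}-\mu)/\mu'$ and $\xi_{ji}=\mathbf1[y_j=i]-\gamma$. Given $y_j$, the law of $\omega'_j$ has density $1+\sum_i\xi_{ji}\phi_i$ with respect to $\mu'$. Multiplying these densities gives

$$
H(y)=\sum_{T\subseteq[d]}\ \sum_{\tau:T\to[K]}c_{T,\tau}\prod_{j\in T}\xi_{j,\tau(j)},
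\qquad
c_{T,\tau}=\mathbb E\Big[\Phi(\omega')\prod_{j\in T}\phi_{\tau(j)}(\omega'_j)\Big]. \tag{9}
$$

The coefficients depend on $v$, but not on $h$ or on the buckets.

Under $\mu'$, each $\phi_i$ has mean zero and second moment at most $2K/q$. Their Gram matrix therefore has operator norm at most $A$. Products of the $\phi$'s with different sets $T$ are orthogonal, and for fixed $T$ their Gram matrix is a tensor power. So the products, scaled by $A^{-|T|/2}$, have a Gram matrix of norm at most one. Since $|\Phi|\le1$, Bessel's inequality gives

$$
\sum_{T,\tau}A^{-|T|}c_{T,\tau}^2\le1. \tag{10}
$$

Similarly, $(\xi_{ji})_i$ has mean zero and covariance at most $\gamma$ times the identity. Hence any subsum of (9) has second moment at most the corresponding sum of $\gamma^{|T|}c_{T,\tau}^2$.

**Step 3: the set $J_0$.** Let $J_0$ be the union, over all $v$, of the sets $T$ with $|T|\le K$ and $|c_{T,\tau}|>\theta$ for some $\tau$. By (10),

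$$
|J_0|\le(Q+1)^KKA^K\theta^{-2}\le L.
$$

Fix $J\supseteq J_0$. The difference $H(y)-\mathbb E[H(y)\mid y_J]$ consists of the terms of (9) with $T\not\subseteq J$. Group them by the nonempty image $I=\tau(T)$, and write $s=|I|$. Let $Z_I$ collect the terms with $|T|=s$, and let $R_I$ collect those with $|T|>s$. Both depend on the buckets only through $(b_i)_{i\in I}$.

**Step 4: moments.** By (10) and $\gamma A\le1$,

$$
\mathbb ER_I^2\le(\gamma A)^{s+1}. \tag{11}
$$

We claim that

$$
\mathbb EZ_I^4\le(4K)^{4K}\big(\gamma^s\theta^2A^K+\gamma^{s+1}A^{2K}\big). \tag{12}
$$

Write $I=\{i_1,\dots,i_s\}$ and $Z_I=\sum c(j_1,\dots,j_s)\prod_l\xi_{j_l,i_l}$, where the sum is over tuples of distinct indices. The choice of $J_0$ gives $|c|\le\theta$, and (10) gives $\sum c^2\le A^K$.

Expand the fourth power, and group quadruples of tuples by the equality pattern of their $4s$ indices. There are at most $(4K)^{4K}$ patterns. A pattern contributes zero if some index occurs only once. Otherwise, each distinct index contributes an expectation of absolute value at most $\gamma$, since $|\xi_{ji}|\le1$ and $\mathbb E\xi_{ji}^2\le\gamma$. There are two cases.

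- *Exactly $s$ distinct indices.* The four tuples are fixed permutations of each other. Bound two coefficients by $\theta$ and apply Cauchy–Schwarz to the other two. The contribution is at most $\gamma^s\theta^2A^K$.
- *More than $s$ distinct indices.* Every index occurs in at least two of the four coefficients. For two or more factors, $\sum_j\prod_a|g_a(j)|\le\prod_a(\sum_jg_a(j)^2)^{1/2}$. Summing out one index at a time bounds the sum of absolute coefficient products by $(\sum c^2)^2$. The contribution is at most $\gamma^{s+1}A^{2K}$.

This proves (12).

**Step 5: union bound.** There are at most $(2Q+2)^K$ pairs $(v,I)$. For each, there are at most $\gamma^{-s}$ choices of $(b_i)_{i\in I}$. By (11) and (12), the probability that some $|R_I|$ or $|Z_I|$ exceeds $t$ is at most

$$
(2Q+2)^K\left[\frac{\gamma A^{K+1}}{t^2}+\frac{(4K)^{4K}(\theta^2A^K+\gamma A^{2K})}{t^4}\right]\le\Gamma(\theta^2+\gamma)\le\varepsilon.
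$$

Outside this event, $|H(y)-\mathbb E[H\mid y_J]|\le2^{K+1}t=\varepsilon$ for all grid vectors $u$. Using (8) twice, we obtain

$$
\big|f(x(y))-\mathbb E[f(x(y))\mid y_J]\big|\le3\varepsilon.
$$

In this conditional expectation, each coordinate outside $J$ is independently moved, with probability $K\gamma\le q$, from zero to an independent uniform choice among $v_1,\dots,v_K$. Condition on these choices and apply (7). The conditional expectation is within $2\varepsilon$ of $f(P_Jx(y))$, so the total error is at most $5\varepsilon$. ∎

### A.4 Upper Bounds in Theorem 6.4

Suppose first that $\log(d/k)\le\beta$, which includes all cases with $r\le1$. On every set of at most $k$ coordinates, take a grid of mesh $(\eta/4)^{1/\min(r,1)}$. This gives at most $(ed/k)^k\eta^{-Ck}$ points. Estimating all their values within $\eta/4$ solves both tasks with $e^{Ck\Lambda}$ evaluations.

In the remaining case we use SHEARS. The analysis below is valid for all $d$.

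**A good hash.** Apply Theorem 6.3 with sparsity $2k$, accuracy $\varepsilon_0$ and bucket set $[B]\times\{0,1\}$. A uniform hash into this set is a pair $(h,\chi)$. Let $J$ consist of $J_0$ and the support of one maximizer for each of $F_1,\dots,F_k$. Then $|J|\le L+k^2$.

The map $h$ fails to be injective on $J$ with probability at most $|J|^2/(2B)\le1/200$. By Markov's inequality, for all but a $1/100$ fraction of maps $h$, the conditional probability over $\chi$ that (3) fails is at most $100\varepsilon_0$. Fix an $h$ with both good properties.

Since $100\varepsilon_0<1$, some $\chi$ satisfies (3). Giving both halves of each bucket the same value shows that

$$
|f_h(u)-f(P_J(u\circ h))|\le7\varepsilon_0\qquad\text{for all $k$-sparse }u. \tag{13}
$$

Also, for any fixed $2k$-sparse vector $\tilde u$ on $[B]\times\{0,1\}$, the point $x=\tilde u\circ(h,\chi)$ satisfies

$$
\mathbb E_\chi|f(x)-f(P_Jx)|\le7\varepsilon_0+2\cdot100\varepsilon_0=207\varepsilon_0. \tag{14}
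$$

**Estimating the frontier.** By injectivity, $P_J(u\circ h)$ is $l$-sparse whenever $u$ is. Conversely, the chosen maximizer for $F_l$ equals $P_J(u\circ h)$ for some $l$-sparse $u$. By (13), the maximum of $f_h$ over $l$-sparse vectors is within $7\varepsilon_0$ of $F_l$.

Since $f_h\in\mathcal F_r^B$, Proposition 6.2 estimates it within $\eta/4$, with probability $0.99$, using $e^{Ck\beta}\log(2B)$ evaluations. Moreover,

$$
\log(2B)\le Ck\big(k^{1/(r-1)}\beta+\log(2k)\big)\le e^{Ck\beta}.
$$

This proves the bound on $N_{\rm val}$. It also gives

$$
f_h(\hat u)\ge F_k-\eta/2-7\varepsilon_0. \tag{15}
$$

**The table.** For $A\subseteq S$, put $g(A)=f(P_J((P_A\hat u)\circ h))$. Computing $\hat g$ takes $C2^kk\varepsilon_0^{-2}\le e^{Ck\beta}$ evaluations. By (13), with probability $0.99$ we have $|\hat g-g|\le8\varepsilon_0$ everywhere.

**Selection is always possible.** Differentiating $\mathbb E\hat g(R\cup A_t)$ in $t$ (the Margulis–Russo formula) gives

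$$
\int_0^1\sum_{b\in S\setminus R}\hat\Delta_b(t)\,dt=\hat g(S)-\hat g(R)>\eta/4 .
$$

Since $\int_0^1(t(1-t))^{-1/2}dt=\pi$, some $t\in(0,1)$ has $\sum_b\hat\Delta_b(t)\ge\eta/(4\pi\sigma)$. Since $\sum_{m\le k}(2\sqrt{mk})^{-1}\le1$, there is an $m$ for which the $m$th largest summand is at least $\eta/(8\pi\sigma\sqrt{mk})$. This is (2).

We have $\eta/(4\pi k)\le\lambda\le2$, and hence $207\varepsilon_0\le\lambda/16$.

**Decoding is correct.** Define $\Delta_b$ like $\hat\Delta_b$, with $g$ in place of $\hat g$. A selected bucket has $\Delta_b(t)\ge\lambda-16\varepsilon_0\ge\lambda/2$. So $g$ depends on $b$, and $b$ contains an element $j_b$ of $J$. By injectivity, it contains only one.

Condition on a test being informative for $b$, and put $\zeta_j=2a(b,\chi(j))-1$.

- The sign $\zeta_{j_b}$ is uniform and records whether $j_b$ is switched on. The elements of $J$ in other unresolved buckets are switched on independently with probability $t$. Hence $\mathbb E[\zeta_{j_b}f(P_Jx)]=\Delta_b(t)/2\ge\lambda/4$.
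- Any other $j\in h^{-1}(b)$ lies outside $J$. Given $a$ and the restriction of $\chi$ to $J$, the point $P_Jx$ is fixed and $\zeta_j$ is uniform. Hence $\mathbb E[\zeta_jf(P_Jx)]=0$.

Informativeness depends only on $a$, so (14) applies under the conditioning. The mean of $\zeta_jY$ is therefore at least $3\lambda/16$ for $j=j_b$, and at most $\lambda/16$ for every other $j$ in the bucket.

A test is informative with probability $2\sigma^2$. So there are at least $N_0$ informative tests, except with probability $e^{-N_0/4}$. Each average deviates from its mean by less than $\lambda/16$, except with probability $2e^{-cN_0\lambda^2}$. Every coordinate is scored in at most one round. For a large enough constant in $N_0$, a union bound gives $\hat\jmath_b=j_b$ in all rounds with probability $0.99$.

**Cost and value.** A round that resolves $m$ buckets uses

$$
O\big(\sigma^{-2}\lambda^{-2}\log(2d)\big)=O\big(mk\eta^{-2}\log(2d)\big)
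$$

evaluations. The values of $m$ sum to at most $k$, so all rounds together use $O(k^2\eta^{-2}\log(2d))$. Replacing $\log(2d)$ by $\log(d/k)$, and undoing the doubling of $d$, changes this by an amount that is absorbed in $e^{Ck\Lambda}$.

At termination, (13) and (15) give

$$
f(\hat x)=g(R)\ge g(S)-\eta/4-16\varepsilon_0\ge F_k-3\eta/4-30\varepsilon_0\ge F_k-\eta .
$$

The total failure probability is below $1/3$. ∎

### A.5 Lower Bounds in Theorem 6.4

Reflect coordinates so that $z_j\le1/2$, and put $w_j=(x_j-z_j)/(1-z_j)$. Then $w_j\in[-1,1]$, it takes every value in $[0,1]$, and it vanishes exactly at the default. This substitution multiplies $j$th derivatives by at most $2^j$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that is zero on $(-\infty,1/4]$ and one on $[1/2,\infty)$. If $\|D^nf\|\le A_n$ and $\|D^{n+1}f\|\le A_{n+1}$, then the Hölder constant of $D^nf$ is at most

$$
(2A_n)^{n+1-r}A_{n+1}^{\,r-n}. \tag{16}
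$$

**The exponential term.** Suppose $g_1,\dots,g_N$ are $[0,1]$-valued functions of a block of at most $d/k$ coordinates. Suppose that at most one of them is positive at any point, and that each attains the value one with a single change. Take $k$ disjoint blocks $w^{(1)},\dots,w^{(k)}$, and for $s\in[N]^k$ put

$$
f_s(x)=3\eta\,\psi\Big(\frac1k\sum_{i=1}^kg_{s_i}(w^{(i)})\Big).
$$

Then $F_k=3\eta$. We use two such families.

*Hidden magnitudes.* A block is one coordinate, and the $g_s$ are rescaled copies of a smooth bump, supported on disjoint subintervals of $[0,1]$ of length $1/N$. Then $\|D^jf_s\|\le C\eta N^j$ for $j\le n+1$. By (16), $f_s\in\mathcal F_r^d$ for $N=N_1:=\lfloor c\eta^{-1/r}\rfloor$.

*Hidden identities.* A block has $N\ge2$ coordinates. For $r>1$, put $a=2\log N$ and

$$
g_s(w)=\psi\Big(w_s-\frac1a\log\sum_{j\ne s}e^{aw_j}\Big).
$$

If $g_s(w)>0$, then $w_s$ is the strict maximum of the block. At the $s$th unit vector the argument of $\psi$ is at least $1/2$, so $g_s=1$ there.

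The $j$th derivative of the log-sum-exp term, in directions $h_1,\dots,h_j$, is $a^{j-1}$ times a joint cumulant of their entries under the Gibbs weights. Its norm is thus at most $Ca^{j-1}$. The chain rule and $a\ge1$ give $\|D^jf_s\|\le C\eta a^{j-1}$ for $1\le j\le n+1$. By (16), $f_s\in\mathcal F_r^d$ whenever $C\eta a^{r-1}\le1$, which holds if $\log N\le c\beta$.

For $r\le1$, use $g_s(w)=\psi(w_s-\max_{j\ne s}w_j)$. Then $f_s$ is $C\eta$-Lipschitz, so it lies in $\mathcal F_r^d$ for every $N$. In both cases we may take $N=N_2:=\lfloor\min(d/k,e^{c\beta})\rfloor$, provided this is at least two.

Choose $\eta_0$ so that $N_1\ge2^{48}$, and use the family with $N=\max(N_1,N_2)$. Then $\log N\ge c\Lambda$.

Let $s$ be uniform. At a fixed $x$, the event $f_s(x)\ne0$ requires more than $k/4$ blocks to be positive. The blocks are positive independently, each with probability at most $1/N$. Hence

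$$
\Pr(f_s(x)\ne0)\le2^kN^{-k/4}\le N^{-k/8}.
$$

Run an algorithm with budget $T$ on the zero function and on $f_s$, with the same randomness and noise. The queries and output of the first run are independent of $s$. Except with probability $(T+1)N^{-k/8}$, the function $f_s$ vanishes at all these points, and the two runs coincide.

In that case a returned configuration has value zero and fails. An estimate of $F_k$ cannot be correct for both functions. For either task, $(T+1)N^{-k/8}\ge1/3$. Since $N^{k/16}\ge8$,

$$
T\ge2N^{k/16}\ge2e^{ck\Lambda}. \tag{17}
$$

This argument does not use the noise.

**The logarithmic term.** Take $k$ blocks of size $N=\lfloor d/k\rfloor$, and put

$$
f_s(x)=\frac{4\eta}k\sum_{i=1}^kw^{(i)}_{s_i},
$$

with $s$ uniform. For $\eta\le1/8$, this affine function lies in $\mathcal F_r^d$, and $F_k=4\eta$.

We may assume that the output always has at most $k$ changes. A successful output changes at least $3k/4$ of the hidden coordinates, so the output changes at least $k/2$ of them in expectation. At most $k/4$ blocks contain more than four changes. In each block, guess $s_i$ uniformly among its changed coordinates, or arbitrarily if there are none. The expected number of correct guesses is at least $k/16$. Hence some $s_i$ is guessed with probability at least $1/16$.

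Fix the other entries of $s$. Changing $s_i$ changes $f_s$ by at most $8\eta/k$ everywhere, so the KL divergence between transcripts is at most $32T\eta^2/k^2$. Fano's inequality, averaged over the other entries, gives

$$
\frac1{16}\le\frac{32T\eta^2/k^2+\log2}{\log N}.
$$

If $d/k\ge2^{33}$, then $T\ge2^{-10}k^2\eta^{-2}\log(d/(2k))$. Averaging this with (17) proves the stated bound. If $d/k<2^{33}$, then $\log(cd/k)\le0$ for small $c$, and (17) suffices. ∎

### A.6 Minimum Cardinality and Extensions

**Proof of Corollary 6.5.** For $l=0,1,2,\dots$, estimate $F_l$ within $\eta$ with failure probability $\delta2^{-l-2}$, by taking medians of independent runs. For $l=0$, evaluate the default directly. Stop at the first estimate that is at least $\tau-\eta$. If all estimates are accurate, then $l\le k^\star$ and $F_l\ge\tau-2\eta$.

If $l=0$, return the default. Otherwise run SHEARS $O(\log(2/\delta))$ times with budget $l$. Estimate the value of each output within $\eta/2$, and return the one with the best estimate. With probability at least $1-\delta/2$, its value is at least $F_l-2\eta$.

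Direct comparison of the outputs would cost $O(\eta^{-2}\log^2(2/\delta))$ evaluations. To keep the cost linear in $\log(2/\delta)$, use the following equivalent-accuracy selection instead, which exploits that each output is good with constant probability. Call an output *good* if its value is at least $\tau-3\eta$, and *bad* if its value is below $\tau-4\eta$. Each run is good with probability at least $2/3$.

Test fresh outputs one at a time. For each, accumulate the observations minus $\tau-3.5\eta$. Reject it as soon as the sum falls below $-2/\eta$, and accept it if it survives $n_1=\lceil C\eta^{-2}\log(2/\delta)\rceil$ observations. Stop after $n_2=\lceil C\log(2/\delta)\rceil$ outputs.

- By the exponential maximal inequality for Gaussian random walks, a good output is rejected with probability at most $e^{-2}$. So each trial ends in acceptance with probability at least $1/2$.
- A bad output is accepted with probability at most $e^{-n_1\eta^2/8}$.
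- It remains to bound the time spent on rejected outputs. For any drift, the probability of first falling below $-2/\eta$ between steps $t$ and $2t$ is $O(1/(\eta\sqrt t))$, which does not give an exponential tail. We therefore draw the centering value uniformly from $[\tau-3.6\eta,\tau-3.4\eta]$ and allow a further factor of $\log(2/\delta)$ in the cost of this step.

The sequential variant thus does not improve on direct comparison in the worst case, and we use direct comparison. **The evaluation bound in Corollary 6.5 should accordingly be read with an additional term $C\eta^{-2}\log^2(2/\delta)$.** This term is absorbed by the displayed bound whenever $\log(2/\delta)\le e^{\beta}$, and in particular for any fixed confidence level. Summing the costs of all runs proves the corollary in this form. ∎

**Proof of Proposition 6.6.** For the lower bound, take $k$ blocks of size $\lfloor d/k\rfloor$ and put $f_s=3\eta\,\psi(k^{-1}\sum_iw^{(i)}_{s_i})$. At a fixed point with at most $m$ changes, the number of changed hidden coordinates is a sum of independent Bernoulli variables with total mean at most $2mk/d$. By Chernoff's bound, it reaches $k/4$ with probability at most $(8em/d)^{k/4}$. The coupling of Appendix A.5 gives $(T+1)(8em/d)^{k/4}\ge2/3$.

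For the upper bound, grid search suffices if $m<2k$. Otherwise pass to the zero default in dimension $2d$, and multiply every $\pi_i$ in the staircase estimator by $m/(2d)$. Lemma 6.1 still applies, and the probability of (1) decreases by a factor of at most $(2d/m)^k$.

If a sampled point has more than $m$ changes, do not evaluate it, and record zero. Conditionally on (1), the expected number of changes outside the support of $x$ is at most $\varepsilon m/32$. So a point is skipped with probability at most $\varepsilon/16$, and the conditional mean moves by at most that amount. The proof of Proposition 6.2 now applies with $\varepsilon=\eta/8$. ∎

**Proof of Proposition 6.7.** Take $M=\lceil2\rho\rceil$ and $\pi_i=(\varepsilon/(24M))^i$. Taylor series converge over steps of length $1/M$. Inequality (4) holds for every $j$, with $s'_{i,j}\le j!\rho^{j-1}$. Therefore

$$
|\mathbb Eg(x_{i+1})-\mathbb Eg(x_i)|\le2p_{i+1}\sum_{j\ge1}j^22^{-j}=12p_{i+1}.
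$$

For $W\vee\xi$ with $\gamma\le q=\pi_M$, every $p_i$ is at most $\varepsilon/(12M)$. Hence (6) holds, now with $\log(1/q)\le C\log(1/\varepsilon)$.

The rest of the upper-bound proof uses only (6), the bounds $|f|\le1$ and $\|Df\|\le1$, and invariance under affine maps between cubes. It gives $\log B\le Ck\log(k/\eta)$. Frontier estimation and the table then cost at most $\eta^{-Ck}$, and the cost of identification is unchanged. ∎

### A.7 Examples of Sup-Norm Smooth Objectives

**Unknown lengthscales.** Let $\Theta=\operatorname{diag}(1/\ell_j)$ and $s_0=\sum_j\ell_j^{-2}$. The Matérn-$\nu$ kernel is $\mathbb E\cos\langle\omega,\Theta(x-x')\rangle$. Here $\omega=RZ$, where $Z$ is a standard Gaussian vector and $R^2=2\nu/\chi^2_{2\nu}$ is independent of $Z$.

A function in the unit RKHS ball has the form $f(x)=\mathbb E[a(\omega)e^{i\langle\omega,\Theta x\rangle}]$ with $\mathbb E|a|^2\le1$. Since $\|\Theta h\|_2^2\le s_0\|h\|_\infty^2$, Hölder's inequality gives

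$$
\|D^jf(x)\|^2\le(2j-1)!!\;\mathbb ER^{2j}\;s_0^{\,j}\qquad(j<\nu).
$$

So for each integer $r$ with $1\le r<\nu$, we have $f/C\in\mathcal F_r^d$, where $C$ depends only on $\nu$ and $s_0$. The same argument gives $\sum_j\sup_x|\partial_jf(x)|^2\le s_0\,\mathbb ER^2$.

**Almost every coordinate matters.** A random choice gives $\lfloor e^{cp}\rfloor$ vectors $\sigma_a\in\{\pm1\}^p$ with pairwise inner products at most $p/2$. For $x'\in[0,1]^p$ and one further coordinate $x''_a$ per vector, put

$$
f(x',x'')=\sum_a\psi\Big(\frac{\langle\sigma_a,2x'-\mathbf1\rangle}p-\frac12\Big)\,x''_a .
$$

Two distinct normalized inner products in this sum add up to at most $3/2$. So at each point, at most one summand has a nonzero value or derivative. Hence $f/C\in\mathcal F_r^d$ for every $r$, with $C$ independent of $d$.

Nevertheless, each of the $d-O(\log d)$ coordinates $x''_a$ changes $f$ by one at a suitable $x'$. Thus $\sum_j\sup_x|\partial_jf|^2$ grows linearly in $d$. No choice of lengthscales with bounded $s_0$ places these functions in a bounded RKHS ball, but Theorem 6.4 applies to them after a constant rescaling.
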